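# The rectangle-segmentation problem has an unbounded integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decompositions of a nonnegative integer matrix into few rectangle matrices. We construct $n\times n$ matrices $A$ that need $\Omega(\log\log n)$ times as many rectangles as $2A$. Hence the linear relaxation, which is exact for binary matrices, has an unbounded integrality gap in general. The same construction shows that, assuming the Unique Games Conjecture, the problem is NP-hard to approximate within any constant factor.

MSC: 90C27, 90C10, 68Q17

## 1 Introduction

Radiation therapy with rectangular fields leads to the task of writing a nonnegative integer matrix as a sum of as few rectangle matrices as possible. Earlier results suggest that the linear relaxation is a good guide to this problem. Engel [3] showed that it has an integral optimum for matrices with two rows. He also gave an example without an integral optimum, but in his experiments a few Gomory cuts closed the gap. Kalinowski [5] proved that the relaxation is exact for binary matrices, where the problem is the classical one of partitioning a rectilinear polygon into rectangles [8]. It is natural to ask whether the relaxation is accurate up to a constant factor for general matrices, and whether any efficient algorithm is.

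We show that the relaxation is not. There are $n\times n$ matrices $A$, with entries $O(\log^2 n)$, that need $\Omega(\log\log n)$ times as many rectangles as $2A$ (Corollary 1). So even half-integral solutions can beat all integral ones by an arbitrarily large factor. This result is unconditional. We also show that, assuming the Unique Games Conjecture, the problem is NP-hard to approximate within any constant factor (Corollary 2). A proof of that conjecture is given in the recent preprint [11].

The idea comes from group theory. Kharlampovich and Myasnikov [6] proved, non-constructively, that a free group contains elements of unbounded commutator length whose squares have bounded commutator length. Commutator length is closely related to cutting words into blocks and rearranging them [4]. We construct an explicit quantitative analogue for words and transfer it to matrices. Our words are modelled on Penner's products of Dehn twists on non-orientable surfaces [13], and we analyse them by an induction of Arnoux–Rauzy type [2]. The proofs below require no group theory or topology.

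## 2 Notation and problem formulation

A *rectangle* is a binary matrix whose 1-entries occupy the product of an interval of rows and an interval of columns. For a nonnegative integer matrix $A$ we consider two problems.

**RSP.** Write $A$ as a sum of rectangles, with repetitions allowed, using as few summands as possible.

**RSP-Relax.** Write $A$ as a nonnegative linear combination of rectangles, with the smallest possible sum of coefficients.

We denote the optimal values by $\mathrm{OPT}(A)$ and $\mathrm{LP}(A)$. Clearly $\mathrm{LP}(A)\le \mathrm{OPT}(2A)/2$. We write $[k]=\{1,\dots,k\}$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

A *graph* may have multiple edges. It has at least one edge, no loops and no isolated vertices. Let $\eta(G)$ be the minimal fraction of monochromatic edges in a 2-colouring of the vertices of $G$. The following theorem is used only in Corollary 2.

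**Theorem 1** ([7, 9])**.** *Assume the Unique Games Conjecture. There is $c_0>0$ such that, for every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish graphs with $\eta(G)\le\varepsilon$ from graphs with $\eta(G)\ge c_0\sqrt\varepsilon$.*

The cited result concerns weighted graphs. Rounding the weights to multiplicities changes $\eta$ arbitrarily little. Replacing every edge by a path of length three then removes loops and divides $\eta$ by 3.

We also use two standard constructions.

1. *Expanders.* There is a constant $d$ such that for every $k$ one can construct, in time polynomial in $k$, perfect matchings $\pi_1,\dots,\pi_d$ between two sets of size $k$ with the following property. If Euclidean vectors $f_j$ with mean $\bar f$ are attached to the $2k$ vertices, then
$$\sum_j\|f_j-\bar f\|^2\le C\sum_{r=1}^d\sum_j\|f_j-f_{\pi_rj}\|^2. \tag{1}$$
Here matchings are regarded as involutions. One can take the bipartite double cover of a spectral expander [1, Chapter 21].

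2. *Small-bias spaces* [10]. In time polynomial in $k/\varepsilon$ one can construct a multiset of vectors in $\mathbb F_2^k$ on which every nontrivial character has mean at most $\varepsilon$ in absolute value. By Fourier inversion, any $l$ linearly independent linear forms take prescribed values on a random member with probability at most $2^{-l}+\varepsilon$.

From now on we fix a graph $G$ with edge set $E$ and an integer $M\ge1$, and we write $\eta=\eta(G)$. Put $D=C_02^M$, where the absolute constant $C_0$ is a sufficiently large multiple of 3. Let $q$ be the least power of 2 with $q\ge(D|E|)^6$, and put $s=24D\log_2q$.

We first replace the vertices of $G$ by expanders, an idea from [12]. A vertex $g$ becomes a *cloud* $V_g^+\cup V_g^-$. Each of its two classes consists of *blocks* of size $s$, one for every edge at $g$. The matchings $\pi_1,\dots,\pi_d$ join $V_g^+$ to $V_g^-$ and satisfy (1) on every cloud. For each edge $gg'$, a further matching $\pi_0$ joins its block in $V_g^+$ to its block in $V_{g'}^+$, and its block in $V_g^-$ to its block in $V_{g'}^-$.

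The union $V$ of the clouds has $4s|E|$ elements. For $f:V\to\{\pm1\}$ let $\mathrm{mono}(f)$ be the number of pairs $(r,j)$ with $0\le r\le d$ and $f(j)=f(\pi_rj)$.

**Lemma 1.** *We have $c\eta|V|\le\min_f\mathrm{mono}(f)\le\eta|V|$.*

*Proof.* For the upper bound, take an optimal colouring of $G$, give $V_g^+$ the colour of $g$, and give $V_g^-$ the opposite colour.

Conversely, given $f$, let $f'=\pm f$ on $V_g^\pm$, and colour $g$ with a majority value of $f'$ on its cloud. By (1), at most $C\,\mathrm{mono}(f)$ vertices deviate from the majority of their cloud. At least $\eta|V|$ vertices $j$ lie in blocks of monochromatic edges. Each of them satisfies $f(j)=f(\pi_0j)$ unless $j$ or $\pi_0j$ deviates. $\square$

## 3 Words and towers

### 3.1 Definition of the words

Fix an even constant $m\ge4$ with $\binom{m-1}2\ge d+1$. For distinct $u,v\in[m]$ we define an involution $\pi_{uv}=\pi_{vu}$ of $V$. It is the identity if $1\in\{u,v\}$. The other pairs receive the matchings $\pi_0,\dots,\pi_d$ according to a fixed rule that uses each at least once.

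Our alphabet is
$$\Sigma=\{(u,v,j): u,v\in[m],\ u\ne v,\ j\in V\}.$$
The letter $a=(u,v,j)$ has *colour* $u$, *target* $v$ and *index* $j$. We put
$$\bar a=(v,u,\pi_{uv}j),\qquad \rho a=(u,v',j),\qquad \theta a=\rho\bar a,$$
where $v'$ follows $v$ in the cyclic order on $[m]\setminus\{u\}$. Thus $\rho$ has order $m-1$.

For $v\in[m]$, the *twist* $\sigma_v$ is the substitution that fixes the letters with target different from $v$ and sends a letter $a$ with target $v$ to the word
$$\sigma_v(a)=a\,(\rho\bar a)(\rho^2\bar a)\cdots(\rho^{m-1}\bar a).$$
Let $v(i)\in[m]$ be congruent to $i+1$ modulo $m$. Define $\tau_0=\mathrm{id}$ and $\tau_{i+1}=\tau_i\circ\sigma_{v(i)}$.

The length of $\tau_i(a)$ depends only on the target $v$ of $a$; call it $h_i(v)$. Indeed, passing from $i$ to $i+1$ replaces $h_i(v(i))$ by $\sum_vh_i(v)$ and leaves the other lengths unchanged. So the numbers $h_i(v)$ are $m$ consecutive terms of a sequence in which each term is the sum of the preceding $m$. Let $\alpha\in(1/2,1)$ satisfy $\alpha+\dots+\alpha^m=1$. The sequence $\alpha^{-i}$ obeys the same recurrence, hence
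$$c\alpha^{-i}\le h_i(v)\le C\alpha^{-i}. \tag{2}$$
By induction, for fixed $u,v,i,k$, the $k$-th letter of $\tau_i(u,v,j)$ is an injective function of $j$.

The next identity will give the cheap half-integral solution. Write $b^-=\theta^{-1}b$.

**Lemma 2.** *For every composition $\tau$ of twists and every letter $b$ there is a word $P$ with*
$$\tau(b^-b)=b^-bP\qquad\text{and}\qquad\tau\bigl((\bar b)^-\bar b\bigr)=(\bar b)^-\bar bP.$$

*Proof.* The property is preserved under composition, so it suffices to consider a single twist. Let $b$ have colour $u$ and target $v$. The letters $b^-=\overline{\rho^{-1}b}$ and $\bar b$ have target $u$, while $b$ and $(\bar b)^-$ have target $v$. Therefore
$$\sigma_u(b^-b)=b^-\,b\,(\rho b)\cdots(\rho^{m-2}b)\,b,\qquad \sigma_u\bigl((\bar b)^-\bar b\bigr)=(\bar b)^-\,\bar b\,(\rho b)\cdots(\rho^{m-1}b),$$
and $P=(\rho b)\cdots(\rho^{m-1}b)$ works. The case of $\sigma_v$ is symmetric, and the other twists fix all four letters. $\square$

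### 3.2 An interval exchange

Let $\delta_i(u)=\alpha^k$, where $k$ is the least integer with $k\ge i$ and $v(k)=u$. For a letter $a$ of colour $u$ let $I_i(a)$ be a copy of the interval $(0,\delta_i(u))$. Let $X_i$ be the disjoint union of these intervals. For $a$ with colour $u$ and target $v$ put
$$T_i(a,t)=\begin{cases}(\rho a,\ t+\delta_i(v))&\text{if }t<\delta_i(u)-\delta_i(v),\\(\theta a,\ \delta_i(u)-t)&\text{if }t>\delta_i(u)-\delta_i(v).\end{cases}$$
The interval $I_i(\rho a)$ receives its points below $\delta_i(v)$ from $I_i(\bar a)$ and the others from $I_i(a)$. So, apart from finitely many points, $T_i$ is a length-preserving bijection of $X_i$ with derivative $T_i'=\pm1$. We disregard finitely many exceptional points throughout, and we write $T=T_0$.

**Lemma 3.** *For every $i$ there is a map $\iota:X_i\to X_0$ that translates each $I_i(a)$ into $I_0(a)$ and has the following properties. If $\tau_i(a)=a_1\cdots a_h$, then $T^{k-1}\iota$ maps $I_i(a)$ isometrically onto a subinterval of $I_0(a_k)$ for $k\in[h]$, and $T^h\iota=\iota T_i$ on $I_i(a)$. These subintervals, for all $a$ and $k$, tile $X_0$.*

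We call these $h$ subintervals the *floors* of the *tower* of $a$ at *stage* $i$.

*Proof.* It suffices to prove the analogous statement for $X_{i+1}$, $X_i$ and $\sigma_v$, where $v=v(i)$, and then compose. Put $\delta=\sum_{u\ne v}\delta_i(u)$. We have $\delta_{i+1}(v)=\delta_i(v)-\delta$, and the other widths do not change. Let $\iota:X_{i+1}\to X_i$ add $\delta$ on intervals of colour $v$ and be the identity on the others. If the target of $a$ is not $v$, the definition gives $T_i\iota=\iota T_{i+1}$ on $I_{i+1}(a)$.

Now let $a$ have colour $u$ and target $v$. Then $T_i(a,t)=(\rho\bar a,\delta_i(u)-t)$. The next $m-2$ applications of $T_i$ add the widths of the colours other than $u,v$ and lead to $(\bar a,\delta-t)$. One more application gives
$$(\rho a,\ t+\delta_{i+1}(v))\quad\text{if }t<\delta_i(u)-\delta_{i+1}(v),\qquad(\theta a,\ \delta+\delta_i(u)-t)\quad\text{otherwise.}$$
This equals $\iota T_{i+1}(a,t)$.

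It remains to check the tiling. An interval of colour different from $v$ is a single floor. For $b$ of colour $v$ put $b_k=\rho^{-k}b$. The calculation above shows that $I_i(b)$ consists, from left to right, of one reflected floor from each of the towers of
$$\overline{b_1},\ \overline{b_2},\ \dots,\ \overline{b_{m-1}}, \tag{3}$$
followed by the floor $\iota I_{i+1}(b)$. $\square$

**Lemma 4.** *Let $x\ne x'$ in $X_0$. Suppose that for each $l=0,\dots,k-1$ the points $T^lx$ and $T^lx'$ lie in a common interval of $X_0$. Then these maps $T^l$ are isometries on the interval $J$ between $x$ and $x'$, and $|J|\le C/k$.*

*Proof.* The first claim holds because the two branches of $T$ on $I_0(a)$ lead to different letters.

Let $i$ be minimal with $2\alpha^i\le|J|$. Then $J$ contains a floor of the tower of some letter $a$ at stage $i$, and hence a floor of the tower of $a$ at every later stage. Choose $i'\in[i,i+m)$ such that $a$ has colour $v(i')$. This is the widest colour at stage $i'$, so both branches of $T_{i'}$ occur on $I_{i'}(a)$. After at most $|\tau_{i'}(a)|$ applications of $T$, the image of $J$ therefore meets both $I_0(\rho a)$ and $I_0(\theta a)$. By (2), $k\le C\alpha^{-i}\le C/|J|$. $\square$

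An *orientation* is a map $\varphi:\Sigma\to\{\pm1\}$ with $\varphi(\bar a)=-\varphi(a)$. We put
$$\zeta_\varphi(a)=\tfrac12\bigl(\varphi(a)+\varphi(\theta a)\bigr)\in\{0,\pm1\}.$$
Let $o:X_0\to\{\pm1\}$ be a step function. A *jump* of $o$ is an interior point of an interval at which the one-sided limits differ. A *defect* is a point $x$ with $o(Tx)\ne T'(x)o(x)$.

**Lemma 5.** *For every orientation $\varphi$ there is a step function $o:X_0\to\{\pm1\}$ whose defects lie in the top floors of stage $M$, and whose jumps are exactly the midpoints of the floors in the stage-$M$ towers of the letters $a$ with $\zeta_\varphi(a)\ne0$.*

*Proof.* Give the left half of $I_M(a)$ the value $\varphi(a)$ and the right half the value $-\varphi(\theta a)$. There is a jump exactly when $\zeta_\varphi(a)\neq0$. Transport these values along the towers to $X_{M-1},\dots,X_0$, changing the sign at every reflection.

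We claim that on every $I_i(a)$ the leftmost value is $\varphi(a)$, the rightmost value is $-\varphi(\theta a)$, and there are no jumps between adjacent floors. Assume this for $i+1$. Only an interval $I_i(b)$ of colour $v(i)$ needs checking. In (3), the floor coming from $\overline{b_k}$ has leftmost value $\varphi(\theta\overline{b_k})=\varphi(b_{k-1})$ and rightmost value $-\varphi(\overline{b_k})=\varphi(b_k)$. The last floor $\iota I_{i+1}(b)$ has end values $\varphi(b)$ and $-\varphi(\theta b)$. Since $b_0=b_{m-1}=b$, the claim follows. $\square$

## 4 The matrix

### 4.1 From words to rectangles

Let $Q=\mathbb F_2^{\log_2q}$, ordered arbitrarily, and put $Z=Q^D$ and $n=q^D-1$. We view an $n\times n$ matrix as an array of unit squares. Its horizontal grid lines are named by the vectors $y\in Z$ in lexicographic order, with the coordinates compared in the order $y_D,\dots,y_1$. Its vertical grid lines are named by the vectors $x\in Z$, with the coordinates compared in the order $x_1,\dots,x_D$.

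For $\ell\in[D-1]$ and $z\in Z$, the *box* $U(\ell,z)$ of *level* $\ell$ is the rectangle spanned by the lines $y$ and $x$ with
$$y_k=z_k\ \text{ for }k>\ell,\qquad x_k=z_k\ \text{ for }k\le\ell.$$
Let $U$ be the sum of all boxes.

**Lemma 6.** *Every rectangle contained in the support of $U$ is contained in a box.*

*Proof.* Define the rank of a row or column as the number of the most significant coordinate in which its two bounding lines differ. A square lies in a box of level $\ell$ if and only if its row has rank at most $\ell$ and its column has rank greater than $\ell$. Given a rectangle in the support, let $\ell$ be the largest rank of its rows. All its columns have rank greater than $\ell$. So its horizontal lines agree in the coordinates $k>\ell$, and its vertical lines agree in the coordinates $k\le\ell$. $\square$

A matrix is *elementary* if it is a sum with one term for each box, where this term is $0$ or $\pm$ a rectangle contained in the box. Let $\|Y\|$ be the least number of elementary matrices with sum $Y$. A box plus or minus a rectangle inside it is a sum of at most four rectangles. Hence, for every positive integer $K$,
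$$\|Y\|\le K\quad\Longrightarrow\quad 0\le KU+Y\le 2KU\ \text{ and }\ \mathrm{OPT}(KU+Y)\le4KDq^D. \tag{4}$$

For a matrix $Y$, let $\partial Y$ assign to each grid point the alternating sum of the four surrounding entries, where entries outside the array are $0$. We write $\partial Y$ as a formal combination of grid points $(y,x)$. The map $\partial$ is injective, and it sends a rectangle to the alternating sum of its corners.

In Section 4.2 we will choose *labels* $\lambda_\ell:\Sigma\to Q$ for $\ell\in[D]$. A *position* is a pair $p=(\ell,z)\in\mathbb Z\times Z$, and $\ell$ is its *level*. Reading a letter $a$ leads from $p$ to the position $pa$ of level $\ell+1$ whose vector is obtained by adding $\lambda_{\ell+1}(a)$ to the coordinate $z_{\ell+1}$. If $\ell+1\notin[D]$, the vector is unchanged. In this way every word acts as a permutation of the positions.

Let $\langle p,w\rangle$ be the grid point $(y,x)$, where $y$ and $x$ are the vectors of $p$ and $pw$. Put $[p,w]=\langle p,w\rangle-(y,y)$. For words $w,w'$, suppose that $pw=(\ell,z)$, and let $y$ and $x$ be the vectors of $p$ and $pww'$. Then
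$$[p,ww']-[p,w]-[pw,w']=(y,x)-(y,z)-(z,x)+(z,z).$$
This vanishes unless $\ell\in[D-1]$. In that case it is the image under $\partial$ of $0$ or $\pm$ a rectangle in $U(\ell,z)$. Summing over all $p$ therefore gives $\partial\Delta(w,w')$ for an elementary matrix $\Delta(w,w')$.

For $w=a_1\cdots a_h$ define $S(w)=\sum_{k=1}^{h-1}\Delta(a_1\cdots a_k,a_{k+1})$. By telescoping,
$$\partial S(w)=\sum_p\Bigl([p,w]-\sum_{k=1}^h[pa_1\cdots a_{k-1},a_k]\Bigr), \tag{5}$$
where only finitely many $p$ contribute. Consequently $S$ vanishes on single letters, and
$$S(ww')=S(w)+S(w')+\Delta(w,w'). \tag{6}$$

### 4.2 The choice of the labels

Fix a stage $i\in[M]$. A *state* is a pair $(a,p)$ of a letter and a position. We define two permutations of the states:
$$\mathsf R(a,p)=(\rho a,\ p\,\tau_i(\rho a)),\qquad \mathsf B(a,p)=(\bar a,p).$$
A *walk* is a finite sequence of moves $\mathsf R$, $\mathsf R^{-1}$ and $\mathsf B$. It is *odd* or *even* according to its number of moves $\mathsf B$. We abbreviate the state $((1,2,j),(\ell,z))$ to $(j,\ell,z)$.

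**Lemma 7.** *There are odd walks $W_0,\dots,W_d$, independent of $G$, $M$ and $i$, such that $W_r$ maps $(j,\ell,z)$ to $(\pi_rj,\ell,z+g_r(j))$. The vector $g_r(j)$ may depend on $i$ and $\ell$, but not on $z$.*

*Proof.* For a walk starting at a letter $(1,2,j)$, let $\xi_v$ be the number of moves $\mathsf R$ entering a letter with target $v$, minus the number of moves $\mathsf R^{-1}$ leaving such a letter. The walk changes the level by $\sum_v\xi_vh_i(v)$, and it translates the vector. So it suffices to find an odd walk that sends $(1,2,j)$ to $(1,2,\pi_rj)$ and has $\xi=0$.

Let $\pi_r=\pi_{uv}$ with $u,v\ne1$. Passing through the colours $1,u,v,1$ gives a walk from $(1,2,j)$ to $(1,2,\pi_rj)$ with three moves $\mathsf B$. Let $\xi'$ be its count vector, and repeat the walk $m-1$ times. As $m-1$ is odd, the result is odd and still acts on the index by $\pi_r$. Its count vector is $(m-1)\xi'$.

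For $k\in[m]$ let $O_k$ be the walk that goes directly to colour $k$, applies $\mathsf R^{m-1}$, and returns by the inverse moves. It is even, it fixes the letter, and its count vector is $\mathbf 1-e_k$. Append $O_k$ with the integer exponent $(m-1)\xi'_k-\sum_l\xi'_l$ for every $k$. Together these walks contribute $-(m-1)\xi'$, as required. $\square$

Call a level $\ell$ *central* if $D/3\le\ell\le2D/3$. By (2), there is a constant $C_1$ such that $W_r$, started at any level $\ell$, changes only coordinates in the window
$$\Lambda=\{\ell':|\ell'-\ell|\le C_1\alpha^{-i}\}.$$
Fix a constant multiple $k_0$ of $m-1$ such that, at every stage, $\mathsf R^{k_0}$ raises the level by an amount $L>2C_1\alpha^{-i}$. Let $W_*$ be the even walk
$$\mathsf R^{k_0},\ W_1,\ \mathsf R^{-2k_0},\ W_1,\ \mathsf R^{k_0}.$$
It maps $(j,\ell,z)$ to $(j,\ell,z+g_*(j))$ for some vector $g_*(j)$.

All our walks stay within $C\alpha^{-i}\le C2^M$ levels of their start. As $C_0$ is large, this is less than $D/6$, and so are all lengths $h_i(v)$ with $i\le M$. In particular, $\Lambda\subseteq[D]$ for central $\ell$.

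**Lemma 8.** *In time $n^{O(1)}$ one can find labels with the following properties.*

1. *Every $\lambda_\ell$ is injective and does not take the value $0$.*
2. *Let $i\in[M]$, let $\ell$ be central, and let $\chi$ be a character of $Z$ that is nontrivial on some coordinate in $\Lambda$. Then $\chi(g_*(j))=-1$ for at least one eighth of the vertices $j$ of every cloud.*

*Proof.* Draw all bits of all labels from a small-bias space with $\varepsilon=2^{-s}$. An event $\lambda_\ell(a)=0$, or $\lambda_\ell(a)=\lambda_\ell(a')$ with $a\neq a'$, has probability at most $2/q$. So the first property fails with probability at most
$$2D|\Sigma|^2/q\le C(\log q)^2/\sqrt q<1/2.$$

Fix $i,\ell,\chi$ and a coordinate $\ell'\in\Lambda$ on which $\chi$ is nontrivial. For $a=(1,2,j)$, read the word $\tau_i\bigl((\rho a)\cdots(\rho^{2k_0}a)\bigr)$ from level $\ell-L$, and let $a_j$ be the letter that reaches level $\ell'$. The map $j\mapsto a_j$ is injective. The two copies of $W_1$ in $W_*$ do not touch the coordinate $\ell'$, so
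$$g_*(j)_{\ell'}=\lambda_{\ell'}(a_j)+\lambda_{\ell'}(a_{\pi_1j}).$$
When $j$ runs through a block in a class $V_g^+$, the $2s$ letters in these expressions are distinct. Hence the $s$ signs $\chi(g_*(j))$ are given by linearly independent linear forms in the label bits, and every sign pattern has probability at most $2\cdot2^{-s}$. By Hoeffding's inequality, the probability that fewer than $s/4$ of the signs are negative is at most $2e^{-s/8}\le2q^{-3D}$.

There are at most $2MD|E|q^D$ choices of $i,\ell,\chi$ and the block. The class $V_g^+$ is half of its cloud, so the second property also fails with probability less than $1/2$.

The sample space has size $q^{O(D)}=n^{O(1)}$, and each member can be tested in time $n^{O(1)}$. $\square$

### 4.3 Definition of the matrix

Fix labels as in Lemma 8 and an arbitrary orientation $\varphi_0$. Put
$$Y_i(\varphi)=\sum_{a\in\Sigma}\zeta_\varphi(a)\,S(\tau_i(a)),\qquad K=(m+3)|\Sigma|,\qquad N=|\Sigma|Dq^D,$$
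and define the integer matrix
$$A=KU+Y_M(\varphi_0).$$

**Lemma 9.** *We have $0\le A\le2KU$ and $\mathrm{OPT}(2A)\le CN$. If $\eta\le1/M$, then also $\mathrm{OPT}(A)\le CN$.*

*Proof.* Write $\tau=\tau_M$ and
$$\Omega_b=S(\tau(b^-))+S(\tau(b))-S(\tau((\bar b)^-))-S(\tau(\bar b)).$$
By Lemma 2 and (6), each of the sums $S(\tau(b^-))+S(\tau(b))$ and $S(\tau((\bar b)^-))+S(\tau(\bar b))$ differs from $S(P)$ by three elementary matrices. So $\|\Omega_b\|\le6$. For every orientation $\varphi$ we have
$$2Y_M(\varphi)=\sum_{b:\,\varphi(b)=1}\Omega_b.$$
Thus $\|2Y_M(\varphi_0)\|\le3|\Sigma|\le2K$, and (4) proves the first two claims. As $\Omega_{\bar b}=-\Omega_b$, we also obtain
$$\|Y_M(\varphi_0)-Y_M(\varphi)\|\le3|\Sigma|. \tag{7}$$

By Lemma 1 there is $f$ with $\mathrm{mono}(f)\le\eta|V|$. Give the letter $(u,v,j)$ the sign $f(j)$ if $u=1$, and $-f(j)$ otherwise. These signs are invariant under $\rho$, and at most $\eta|\Sigma|/2$ pairs $\{a,\bar a\}$ have equal signs. Changing one sign in each such pair gives an orientation $\varphi$. Since $2\zeta_\varphi(a)=\varphi(\rho\bar a)-\varphi(\bar a)$, at most $\eta|\Sigma|$ letters have $\zeta_\varphi(a)\ne0$.

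Let a twist act linearly on formal sums of letters, by sending $a$ to the sum of the letters of $\sigma_v(a)$. By Lemma 2 it fixes every sum $b^-+b-(\bar b)^--\bar b$. Hence it fixes $\sum_a\zeta_\varphi(a)a$. Now use (6) to split each word $\tau_{i+1}(a)=\tau_i(\sigma_{v(i)}(a))$ into its at most $m$ factors $\tau_i(b)$. This gives
$$\|Y_{i+1}(\varphi)-Y_i(\varphi)\|\le m\eta|\Sigma|.$$
The matrix $Y_0(\varphi)$ is zero. If $\eta\le1/M$, then (7) yields $\|Y_M(\varphi_0)\|\le K$, and (4) applies. $\square$

## 5 Proof of the main theorem

It remains to bound $\mathrm{OPT}(A)$ from below. We first turn an optimal decomposition into a pairing of subwords. We then show that this pairing incurs a cost at each of the $M$ stages, while each subword contributes only a bounded amount to the total.

A *step* of *level* $\ell\in[D]$ is the reading of a given letter from a given position of level $\ell-1$. For every letter $a$ with $\zeta_{\varphi_0}(a)\ne0$ and every position $p$, reading $\tau_M(a)$ from $p$ produces a sequence of steps. If this sequence is nonempty, we call it a *strand*. Strands are counted with multiplicity, and there are at most $2N$ of them.

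**Lemma 10.** *The strands can be cut into at most $C(\mathrm{OPT}(A)+N)$ pieces such that the pieces with more than one step can be grouped into pairs with identical steps.*

*Proof.* By Lemmas 6 and 9, the matrix $Y_M(\varphi_0)=A-KU$ is a signed sum of $N'\le\mathrm{OPT}(A)+CN$ rectangles, each contained in a box. Assign to each rectangle the level of one such box. Form a list consisting of

- the grid point $\langle p,\tau_M(a)\rangle$ of every strand,
- the grid point $\langle p',a'\rangle$ of every single step of every strand, and
- the four corners of each of the $N'$ rectangles.

Reducing (5) modulo 2 shows that every grid point $(y,x)$ with $y\ne x$ occurs an even number of times. Group these entries into pairs of equal grid points.

A *slot* is an entry $(y,x)$ together with a level $\ell$ such that $x_\ell\ne y_\ell$. Its *content* is $(\ell;\,x_1,\dots,x_\ell;\,y_\ell,\dots,y_D)$. By the first property in Lemma 8, the slots of an entry $\langle p,w\rangle$ correspond to the steps made in reading $w$ from $p$, and the content determines the step.

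We link slots of equal content in two ways. First, we link corresponding slots of paired entries. Second, consider a rectangle of level $\ell_0$. For two corners on the same horizontal line we link the corresponding slots of levels at most $\ell_0$. For two corners on the same vertical line we link those of levels greater than $\ell_0$. Every slot of a corner now has two links, and every other slot has one. So the links form chains that match the slots of the other entries in pairs.

Cut a strand between the levels $\ell$ and $\ell+1$ if the chain starting at its slot of level $\ell$ passes through a rectangle of level $\ell$. A rectangle has at most two links at its own level, and a chain has two ends. So there are at most $4N'$ cuts.

Suppose that a strand has steps of levels $\ell$ and $\ell+1$ and is not cut between them. Then the two chains starting at these slots visit the same entries in the same order. They end in an entry with at least two slots, which must be another strand, and this strand is not cut there either. Hence the chains pair the pieces with more than one step. $\square$

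Let $\tilde X$ consist of one copy of $I_0(a)$ for each step that reads a letter $a$ from a position $p$. The map $T$ lifts to the copies of level less than $D$, by sending the copy at position $p$ into the copies at position $pa$. Jumps and defects on $\tilde X$ are defined as before.

Lift the function $o$ of Lemma 5, for the orientation $\varphi_0$, to $\tilde X$. Its defects have measure at most $N\alpha^M$. Its jumps correspond bijectively to the steps of the strands, and the jumps of one strand form a segment of an orbit of $T$.

Two paired pieces with $k$ steps therefore determine $k$ intervals, each lying between two corresponding jumps. We call their union a *band*. By Lemma 4, $T$ maps each of these intervals, except the last, onto the next, and they have length at most $C/k$. Changing the sign of $o$ on the band removes the jumps of both pieces. It can create defects only on the last interval and on the preimage of the first.

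For $i\in[M]$ let $o_i$ be obtained from $o$ by making this change for all pairs with $k\ge\alpha^{-i}$. Since $\alpha^{-i}>1$, every piece of such a length is paired. With sums running over the pieces,
$$\#\{\text{jumps of }o_i\}\le\sum_{k<\alpha^{-i}}k,\qquad \operatorname{meas}\{\text{defects of }o_i\}\le N\alpha^M+\sum_{k\ge\alpha^{-i}}\frac Ck. \tag{8}$$

We identify a state $(a,p)$ with the stage-$i$ tower of $a$, lifted along the reading of $\tau_i(a)$ that *ends* at $p$. The tower is *inner* if all its floors lie in $\tilde X$. Inner towers are pairwise disjoint.

Put $\kappa=\alpha^m(1-\alpha)/3$. An inner tower is *good* if $o_i$ is constant on one of its floors and the defects of $o_i$ in the tower have measure less than $\kappa\alpha^i$. The other inner towers are *bad*. Let $\beta_i$ be the number of bad towers at stage $i$.

**Lemma 11.** *We have $\sum_{i=1}^M\beta_i\le C(\mathrm{OPT}(A)+N)$.*

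*Proof.* By (2), a bad tower contains at least $c\alpha^{-i}$ jumps or defects of measure at least $\kappa\alpha^i$. So (8) gives
$$\beta_i\le C\Bigl(N\alpha^{M-i}+\sum_{\text{pieces}}\min\bigl\{k\alpha^i,\ (k\alpha^i)^{-1}\bigr\}\Bigr).$$
Summing over $i$, the first term contributes at most $CN$, and each piece contributes at most $C$. Now apply Lemma 10. $\square$

**Lemma 12.** *For every $i\in[M]$ we have $\beta_i\ge c\eta N$.*

*Proof.* We attach signs to the towers and then extract a colouring of $V$ from them.

**Signs of towers.** For a good tower $\omega$, take the value of $o_i$ on a constant floor and transport it to the bottom floor, changing the sign at every reflection. Call the result $\psi(\omega)$. For all other states put $\psi(\omega)=1$. Outside a set of measure less than $\kappa\alpha^i$, a point of the bottom floor of a good tower meets no defect on its way through the tower. At every such point $o_i$ has the value $\psi(\omega)$.

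Suppose that $\omega$, $\mathsf B\omega$, $\mathsf R\omega$ and $\mathsf{RB}\omega$ are all good. We claim that
$$\psi(\mathsf R\omega)=\psi(\omega)=-\psi(\mathsf B\omega)=-\psi(\mathsf{RB}\omega). \tag{9}$$
By symmetry, assume that $\omega$ is wider than $\mathsf B\omega$. By Lemma 3 and the definition of $T_i$, an interval of points passes from the bottom of $\omega$ to the bottom of $\mathsf R\omega$ with derivative $1$. Likewise, intervals pass from $\omega$ to $\mathsf{RB}\omega$ and from $\mathsf B\omega$ to $\mathsf R\omega$ with derivative $-1$. Each of the three intervals has length at least $3\kappa\alpha^i$, so it contains points that meet no defect in either of its two towers. This proves (9).

For a central level $\ell$ define $F_j:Z\to\{\pm1\}$ by $F_j(z)=\psi(j,\ell,z)$. Using the $L^2$ norm for the uniform probability measure on $Z$, put
$$\Gamma=\sum_{j\in V}\Bigl(\sum_{r=0}^d\|F_j+F_{\pi_rj}(\cdot+g_r(j))\|_2^2+\|F_j-F_j(\cdot+g_*(j))\|_2^2\Bigr).$$
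When one of the walks $W_0,\dots,W_d,W_*$ starts at a central level, the four towers in (9) are inner for every state visited. If they are all good, then $W_r$ reverses the sign $\psi$ and $W_*$ preserves it. The walks have bounded length and the moves are bijections, so each bad tower affects only a bounded number of starting states. By averaging, we can fix a central level $\ell$ with
$$\Gamma\le\frac{C\beta_i}{Dq^D}. \tag{10}$$

**Removing the translations.** For a character $\chi$ of $Z$ let $\gamma_j(\chi)=|\widehat{F_j}(\chi)|$. Let $\bar\gamma_j$ be the mean of the vectors $\gamma_{j'}$ over the cloud of $j$. Translations and sign changes do not affect the absolute values of Fourier coefficients. Parseval's identity and (1) therefore give
$$\sum_j\sum_\chi\bigl(\gamma_j(\chi)-\bar\gamma_j(\chi)\bigr)^2\le C\Gamma. \tag{11}$$
Applied to the last term of $\Gamma$, Parseval's identity gives
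$$4\sum_j\ \sum_{\chi:\,\chi(g_*(j))=-1}\gamma_j(\chi)^2\le\Gamma. \tag{12}$$
Let $\Xi$ be the set of characters that are nontrivial on some coordinate in $\Lambda$. By Lemma 8, (11) and (12),
$$\sum_j\sum_{\chi\in\Xi}\bar\gamma_j(\chi)^2\le8\sum_j\ \sum_{\chi:\,\chi(g_*(j))=-1}\bar\gamma_j(\chi)^2\le C\Gamma.$$
Using (11) again, we obtain $\sum_j\sum_{\chi\in\Xi}\gamma_j(\chi)^2\le C\Gamma$.

The vectors $g_r(j)$ are supported in $\Lambda$, so translating by them changes only Fourier coefficients in $\Xi$. Thus
$$\|F_{\pi_rj}-F_{\pi_rj}(\cdot+g_r(j))\|_2^2\le4\sum_{\chi\in\Xi}\gamma_{\pi_rj}(\chi)^2,$$
and consequently
$$\sum_{j}\sum_{r=0}^d\|F_j+F_{\pi_rj}\|_2^2\le C\Gamma.$$
The left-hand side is four times the average over $z\in Z$ of $\mathrm{mono}(j\mapsto F_j(z))$. By Lemma 1 it is at least $c\eta|V|$. Together with (10), this gives $\beta_i\ge c\eta|V|Dq^D\ge c\eta N$. $\square$

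Combining the upper and lower bounds gives the main theorem.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Given a graph $G$ with edge set $E$ and an integer $M\ge1$, one can construct a positive integer $N$ and a nonnegative integer $n\times n$ matrix $A$ such that*

1. *$\mathrm{OPT}(2A)\le CN$,*
2. *$\mathrm{OPT}(A)\ge(cM\eta(G)-1)N$,*
3. *$\mathrm{OPT}(A)\le CN$ if $\eta(G)\le1/M$.*

*Moreover, $\log n\le2^{CM}\log(2|E|)$, the entries of $A$ are at most $C|E|\log^2n$, and the construction takes deterministic time $n^{O(1)}$.*

*Proof.* Statements 1 and 3 are in Lemma 9, and statement 2 follows from Lemmas 11 and 12. The bound on $n$ follows from $n<q^D$. The entries are at most $2KD\le C|E|sD\le C|E|\log^2n$. The labels are found by Lemma 8. All words $\tau_M(a)$ have length at most $D$, so $A$ can then be computed from its definition in time $n^{O(1)}$. $\square$

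**Corollary 1.** *For every sufficiently large $n$ there is a nonzero, nonnegative integer $n\times n$ matrix $A$ with entries $O(\log^2n)$ such that*
$$\mathrm{OPT}(A)\ge c\log\log n\cdot\mathrm{OPT}(2A).$$
*In particular, the integrality gap of **RSP-Relax** on $n\times n$ matrices is $\Omega(\log\log n)$.*

*Proof.* Let $G$ be a triangle, so that $\eta(G)=1/3$. Take the largest $M$ for which the size bound in Theorem 2 is at most $n$. Then $M=\Omega(\log\log n)$. Pad the resulting matrix with zeros and use statements 1 and 2. $\square$

**Corollary 2.** *Assume the Unique Games Conjecture. Then it is NP-hard to approximate **RSP** within any constant factor, even if the entries are given in unary.*

*Proof.* Fix a small $\varepsilon>0$, and apply Theorem 2 with $M=\lfloor1/\varepsilon\rfloor$ to the graphs of Theorem 1. Since $M$ is constant, the running time and the entries are polynomial in $|E|$. If $\eta(G)\le\varepsilon$, then $\mathrm{OPT}(A)\le CN$. If $\eta(G)\ge c_0\sqrt\varepsilon$, then $\mathrm{OPT}(A)\ge(c/\sqrt\varepsilon-1)N$. The ratio of these bounds tends to infinity as $\varepsilon\to0$. $\square$
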